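\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\algnewcommand\INPUT{\item[\textbf{INPUT:}]}
\algnewcommand\OUTPUT{\item[\textbf{OUTPUT:}]}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Change-point Localisation for Sparse and Dense Functional Data\\ in Square-root Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
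We ask how much memory is needed to find mean changes in a sequence of curves, each observed with noise at $n$ random points of $[0,1]^d$. A jump of height $\kappa$ between $r$-H\"older functions can hide in any of $N=\kappa^{-d/r}$ places. Put $\cE=\kappa^{-2}(1+N/n)$. For boundedly many well-spaced change-points, and algorithms that read the curves in time order with $s$ bits of memory, we determine three rates up to logarithmic factors. Detection takes $\cE(1+N/s)$ curves. The minimax localisation error is $\cE(1+N/s)$ after one pass over the data, and $\cE(1+N/s^2)$ after two or any larger fixed number of passes. Thus, once a change can be detected, $\sqrt N$ bits date it as accurately as unlimited memory, and fewer bits do not. The two-pass rate is attained by a sketched perceptron, which either learns to separate the two regimes or, by failing to, reveals where they differ. It allows every $n\geq1$, temporal dependence, and noise with only two moments.
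\end{abstract}

\section{Introduction}

Sequences of curves and surfaces, such as price curves, brain images and temperature fields, can be much larger than the working memory used to analyse them, and their means rarely stay constant. In this paper we study what a shortage of memory costs when the aim is to date the changes.

We use the model of \citet{mwzy}. The data are $\{(x_{t,i},y_{t,i})\}_{t=1,i=1}^{T,n}\subseteq[0,1]^d\times\R$, with
\begin{equation}\label{eq:model}
y_{t,i}=f^*_t(x_{t,i})+\xi_t(x_{t,i})+\delta_{t,i},
\end{equation}
where $f_t^*$ is the mean function, $\xi_t$ is functional noise and $\delta_{t,i}$ is measurement error. The change-points $\eta_1<\dots<\eta_K$ are the times $t$ at which $f^*_t\neq f^*_{t+1}$. With $\eta_0=0$ and $\eta_{K+1}=T$, the minimal spacing is $\Delta=\min_k(\eta_k-\eta_{k-1})$. The jump sizes are $\kappa_k=\|f^*_{\eta_k+1}-f^*_{\eta_k}\|_\infty$.

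The functional seeded binary segmentation (FSBS) of \citet{mwzy} has an unusual feature. It evaluates its kernel estimates at only $\lceil\log T\rceil$ random points, and it searches only $O(\log\log T)$ layers of intervals. It can therefore be run while holding polylogarithmically many numbers: one pass draws the points, a second computes interval totals, and a third maximises the CUSUM statistics. Yet its stated signal-to-noise condition is that of nonparametric estimation with all the data at hand. This raises our question. \emph{How much memory does it take to find a functional change-point, and how accurately can the change be dated with less?}

Three lines of work are close to this question. Firstly, later papers on functional change-points treat sparse-to-dense inference \citep{caihu}, fragmented curves \citep{xue} and narrowly spaced changes \citep{kutta}, without restricting memory. Secondly, random projections have been used to detect and estimate changes \citep{cao,xurho}, but these papers study particular procedures. Lastly, memory and communication lower bounds are known for detecting or estimating a sparse mean from identically distributed samples \citep{shamir,bgmnw,ghps}. They show that with $N$ coordinates and $s$ bits the sample size grows by a factor of about $N/s$. They do not cover localisation, where an algorithm may learn from the whole record and then return to the few curves near the change. To our knowledge, the minimax error in that situation was not known, even for Gaussian vectors.

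Our contributions are as follows.

$\bullet$ On the methodological side, we propose the functional sketched perceptron (FSP). In two passes it reduces the price of limited memory from $N/s$ to $N/s^2$. It estimates neither the design density nor the noise covariance.

$\bullet$ On the theoretical side, we prove that $N/s^2$ cannot be improved by any fixed number of passes, however long the record is. This bound and the two-pass guarantee are our main results.

$\bullet$ We also find the detection boundary and the one-pass localisation rate, by adapting known arguments. Both carry the factor $N/s$. A second pass therefore helps localisation and does not help detection.

$\bullet$ As a consequence, polylogarithmic memory is not enough to reach the usual nonparametric detection boundary, and it moves the transition between sparse and dense sampling.

\textbf{Notation and definition.} The class $\mathcal H^r(L)$ consists of the functions $f$ on $[0,1]^d$ with $|f(x)-P_{x_0}(x)|\le L|x-x_0|^r$ for all $x,x_0$, where $P_{x_0}$ is the Taylor polynomial of $f$ at $x_0$ whose degree is the largest integer below $r$. For a vector $x$, we write $x(j)$ for its coordinates, $|x|$ for its Euclidean norm and $|x|_\infty$ for its maximum norm. The $j$th coordinate vector is $\mathbf 1_j$, and $\|A\|$ is the operator norm of a matrix. Unless stated otherwise, $c$, $C$ and the constants in $\asymp$ depend only on $d$ and the constants in Assumption~\ref{as:model}. We take $T\geq 8$ and, for $0<\kappa\le 2L$, put
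\[
\lambda=\log(nT),\qquad N=N(\kappa)=\kappa^{-d/r},\qquad \cE=\cE(\kappa)=\kappa^{-2}(1+N/n).
\]

\section{Functional sketched perceptron}

\subsection{Problem formulation}

\begin{assumption}\label{as:model}
The data follow \eqref{eq:model}. The grids, the functional noise and the measurement error are mutually independent. The following hold for constants $r,L>0$, $C_0\geq1$ and $\varrho\in(0,1)$.

\noindent{\bf a.} (Discrete grids) The $x_{t,i}$ are i.i.d.\ with a density $u$ satisfying $C_0^{-1}\le u\le C_0$.

\noindent{\bf b.} (Mean functions) Each $f_t^*$ lies in $\mathcal H^r(L)$ and has $\|f^*_t\|_\infty\le L$.

\noindent{\bf c.} (Functional noise) We have $\xi_t(x)=g(x;\ldots,\varepsilon_{t-1},\varepsilon_t)$ for a measurable $g$ and i.i.d.\ innovations $\varepsilon_t$. Let $\xi_t^*$ be obtained by replacing $\varepsilon_0$ with an independent copy. For all $x$ and $t\geq1$,
\[
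\E\xi_t(x)=0,\qquad \E\xi_t(x)^2\le C_0,\qquad \E\{\xi_t(x)-\xi^*_t(x)\}^2\le C_0\varrho^t.
\]

\noindent{\bf d.} (Measurement error) We have $(\delta_{t,i})_{i=1}^n=\tilde g(\ldots,\epsilon_{t-1},\epsilon_t)$ for a measurable $\tilde g$ and i.i.d.\ innovations $\epsilon_t$. The three conditions in {\bf c} hold with $\delta_{t,i}$ in place of $\xi_t(x)$, for every $i$.
\end{assumption}

As in \citet{mwzy}, dependence is measured in the sense of \citet{wu}, the functional noise need not be smooth, and the errors on one curve may be arbitrarily correlated. We ask for two pointwise moments, where they ask for at least three moments of the supremum. We also drop their conditions that $u$ be smooth and that $\Delta\asymp T$. In one respect we assume more, since dependence must decay geometrically. This holds for stable autoregressive and finite moving average models, functional or vector-valued.

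\begin{definition}[Streaming algorithm]
A $p$-pass, $s$-bit algorithm reads curves $1,\dots,T$ in this order, $p$ times. Between curves it keeps a state in $\{0,1\}^s$. The next state is an arbitrary measurable function of the current state, the current curve, the time, the pass and a random seed. The output is a function of the final state and the seed.
\end{definition}

This definition charges nothing for the seed or for computation, which strengthens the lower bounds. In the upper bounds we do count the random bits that FSP stores.

\subsection{Sketch-based change-point detection}

FSP takes a jump size $\kappa$ and an integer $m\geq1$ that controls its memory. Below, $C_1,\dots,C_4$ are sufficiently large constants and $H$ is a sufficiently large absolute integer.

Partition $[0,1]^d$ into $J=\lceil C_1\kappa^{-1/r}\rceil^d\asymp N$ equal cubes $Q_1,\dots,Q_J$. Round each response at random to $\tilde y_{t,i}=\lfloor y_{t,i}+U_{t,i}\rfloor$, with independent $U_{t,i}$ uniform on $[0,1]$. Represent curve $t$ by the vector $Z_t\in\R^J$ with
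\[
Z_t(j)=\frac Jn\sum_{i=1}^n\tilde y_{t,i}\,1\{x_{t,i}\in Q_j\}.
\]
Put $\gamma=\kappa/(2C_0)$ and $v=C_2(1+J/n)$. A jump of size at least $\kappa$ moves some coordinate of $\E Z_t$ by at least $\gamma$, and each coordinate has variance at most $v$ (Lemmas~\ref{lem:cell} and~\ref{lem:reduce}). We replace $m$ by $\min\{m,J\}$, which affects our bounds only through constants, and set
\begin{equation}\label{eq:par}
M=\min\{m,\lceil J/m\rceil\},\qquad
\ell=\Big\lceil\frac{H^5vJ}{\gamma^2mM}\Big\rceil,\qquad
R^2=\frac{H^3vJ}{\ell},\qquad m'=H^3m.
\end{equation}

\begin{definition}[Streams, blocks and sketches]
Let $b=\lceil C_3\lambda\rceil$ and $G=\lceil C_4\lambda\rceil$. The curves at times $b,2b,3b,\dots$ are dealt cyclically into $G$ \emph{streams}, and the others are ignored. Time is cut into \emph{short blocks} of length $T_0=bG\ell$ and into \emph{long blocks} of length $T_1=2HMT_0$. Within a stream, $\bar Z_B$ is the mean of the $\ell$ vectors in short block $B$, and $\bar Z_a$ is the mean of the $2HM\ell$ vectors in the $a$th long block.

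Each stream has an index $I$, uniform on $\{1,\dots,HM\}$, and two $m'\times J$ matrices $A$ and $A'$. The entries of each matrix are $8m'$-wise independent and uniform on $\{\pm1/\sqrt{m'}\}$. All these objects are drawn independently.
\end{definition}

Vectors in $\R^J$ are stored only through their images under $A$ and $A'$. Such sketches, and their use to recover large coordinates, go back to \citet{ams} and \citet{ccf}.

Suppose a change has been roughly located. Let $\theta\in\R^J$ be the jump in $\E Z_t$ and let $\hat\theta$ be an estimate of it. The usual next step is to find the coordinates where $\theta$ is large and to project on them \citep[e.g.][]{ws}. With little memory this can be impossible, because many small coordinates can mask a large one. One could instead project on $\hat\theta$ itself, but the functional noise may point in the same direction. Algorithm~\ref{alg:sp} plays these two difficulties against each other. If the noise obscures the small coordinates, then samples $e_h$ of the noise can be used to cancel them.

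\begin{algorithm}[ht]
\caption{Sketched perceptron, in one stream}\label{alg:sp}
\begin{algorithmic}
\INPUT The sketches of $\hat\theta$, followed by those of $e_1,\dots,e_{HM}$, one at a time.
\State $z\gets A\hat\theta$. If $|z|>R$, \textbf{return} the \emph{direction} $w=z$.
\State $w\gets0$, $w'\gets0$.
\For{$h=1,\dots,I-1$}
 \If{$\ip wz\le R^2+8|\ip w{Ae_h}|$}
  \State With $X=\hat\theta-8\sign(\ip w{Ae_h})e_h$, update $w\gets w+AX$ and $w'\gets w'+A'X$.
  \State If this is the $M$th update, \textbf{return} the \emph{profile} $\check\theta=A'^\top w'/M$, stored as $w'$.
 \EndIf
\EndFor
\State \textbf{return} the \emph{direction} $w$.
\end{algorithmic}
\end{algorithm}

If updates are rare, $w$ classifies short blocks well. If there are $M$ updates, the mean of the vectors $X$ is short but still has the peak of $\theta$, and the second sketch can find that peak. The analysis uses the norm bound of \citet{novikoff} and the standard conversion from mistakes to prediction error \citep[see][]{ccg}. The fact that a failing perceptron yields a short convex combination is discussed by \citet{moran}, and \citet{tai} recover large weights from a sketched classifier. What is new here is that either outcome dates the change at the same resolution. Algorithm~\ref{alg:fsp} gives the whole procedure.

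\begin{algorithm}[ht]
\caption{Functional sketched perceptron, FSP$(\kappa,m)$}\label{alg:fsp}
\begin{algorithmic}
\INPUT Two passes over the data, and tuning parameters $\kappa$ and $m$.
\State \textbf{First pass.} For each complete long block $a$, other than the first three and the last two:
\State (1) Flag $a$ if, for some $j$, more than $G/10$ streams have $|\{A^\top A(\bar Z_a-\bar Z_{a-2})\}(j)|>\gamma/4$.
\State (2) If $a$ is flagged and there was no alarm at $a-1$ or $a-2$, raise an alarm, record $\tilde\eta=(a-1)T_1$, and carry out (3) and (4) while reading on.
\State (3) Run Algorithm~\ref{alg:sp} in every stream. Take $\hat\theta=\bar Z_{a+1}-\bar Z_{a-3}$, and let $e_h$ be the difference of the means of short blocks $2h$ and $2h-1$ within long block $a+2$.
\State (4) If at least half of the streams return a direction, these streams are the voters, each with its rule $\ip w{AD}>\ip wz/2$. Otherwise let $\theta^{\rm med}$ be the coordinatewise median of the profiles, and let $\hat\jmath$ maximise $|\theta^{\rm med}(j)|$. All streams are then voters, with the rule $\sign\{\theta^{\rm med}(\hat\jmath)\}D(\hat\jmath)>\gamma/2$.
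\medskip
\State \textbf{Second pass.} For each alarm $a$, let $B_0$ be the last short block of long block $a-2$. For each short block $B$ in long blocks $a-1$ and $a$, every voter applies its rule to $D=\bar Z_B-\bar Z_{B_0}$. Let $\hat\eta$ be the right end of the first $B$ at which the rule holds for a majority of the voters, or $aT_1$ if there is none.
\medskip
\OUTPUT The number of alarms $\hat K$, the one-pass estimates $\tilde\eta_k$ and the two-pass estimates $\hat\eta_k$.
\end{algorithmic}
\end{algorithm}

\section{Main Results}

\subsection{Assumptions and theory}

\begin{assumption}[Signal-to-noise ratio]\label{as:snr}
For a sufficiently large constant $C_{\rm SNR}$,
\[
\Delta\geq C_{\rm SNR}\,\lambda^2\,\cE\,(1+N/m).
\]
\end{assumption}

\begin{theorem}\label{thm:upper}
Suppose that Assumptions~\ref{as:model} and~\ref{as:snr} hold and that $\kappa_k\geq\kappa$ for all $k$. With probability at least $1-(nT)^{-2}$, FSP$(\kappa,m)$ uses at most $C(K+1)m\lambda^2$ bits, returns $\hat K=K$, and satisfies
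\[
|\tilde\eta_k-\eta_k|\le C\lambda^2\cE\Big(1+\frac Nm\Big),\qquad
|\hat\eta_k-\eta_k|\le C\lambda^2\cE\Big(1+\frac N{m^2}\Big),\qquad k=1,\dots,K.
\]
\end{theorem}

A conservative choice of $\kappa$ need not cost accuracy.

\begin{corollary}\label{cor:adapt}
Under the conditions of Theorem~\ref{thm:upper}, there is a two-pass algorithm with the same inputs which, with probability at least $1-C\lambda(nT)^{-2}$, uses at most $C(K+1)m\lambda^3$ bits, returns $\hat K=K$, and satisfies
\[
|\hat\eta_k-\eta_k|\le C\lambda^2\,\cE(\kappa_k)\{1+N(\kappa_k)/m^2\},\qquad k=1,\dots,K.
\]
\end{corollary}

We turn to lower bounds. Among the distributions satisfying Assumption~\ref{as:model}, let $\mathcal P_0$ be those with no change-point. Let $\mathcal P_1$ be those with a single change-point $\eta\in[T/4,3T/4]$, of jump size at least $\kappa$.

\begin{theorem}\label{thm:lower}
There are constants $c,\kappa_0>0$ such that the following hold for all $\kappa\le\kappa_0$, all $n,p,s\geq1$ and every $p$-pass, $s$-bit algorithm.

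\noindent{\bf a.} (Detection) If $T\le c\,\cE\{1+N/(ps\log N)\}$, then $\sup_{P\in\mathcal P_0\cup\mathcal P_1}P(\hat K\neq K)\geq1/4$.

\noindent{\bf b.} (Localisation) For every $T$,
\[
\sup_{P\in\mathcal P_1}P\bigg[|\hat\eta-\eta|\geq c\min\bigg\{T,\ \cE\Big(1+\frac{N}{p^2s^2\log N}\Big)\bigg\}\bigg]\geq\frac14 .
\]

\noindent{\bf c.} (One pass) If $p=1$, then {\bf b} holds with $s\log^2N$ in place of $p^2s^2\log N$.
\end{theorem}

The hard instances have uniform grids and temporally independent Gaussian noise. They also satisfy Assumption~1 of \citet{mwzy}, for every finite moment order.

\subsection{Discussions on the functional sketched perceptron}

Throughout this discussion $\Delta\asymp T$, $s\geq C\lambda^2$, and logarithmic factors are ignored. Theorems~\ref{thm:upper} and~\ref{thm:lower} then match and give the rates below. Each localisation rate applies as soon as detection is possible.

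\begin{center}
\begin{tabular}{lcc}
\hline
 & Curves needed for detection & Localisation error\\
\hline
One pass & $\cE(1+N/s)$ & $\cE(1+N/s)$\\
Any fixed number $p\geq2$ of passes & $\cE(1+N/s)$ & $\cE(1+N/s^2)$\\
Unlimited memory & $\cE$ & $\cE$\\
\hline
\end{tabular}
\end{center}

\textbf{The square-root law.} In FSP, one factor of $s$ comes from the sketch, which finds a coordinate of size $\kappa$ in a vector of squared norm $s\kappa^2$. The other comes from the perceptron, whose updates divide the squared norm by up to $s$.

The lower bound has two matching parts. We surround a peak of height $\kappa$ with random changes of height $\tau\asymp\kappa\sqrt{s/N}$ in all cells. An $s$-bit algorithm then cannot tell whether the peak is present, whatever $T$ and $n$ are. This is a Gaussian form of the gap-$\ell_\infty$ bound of \citet{bjks}. The algorithm must therefore date the change from the small random part. That is a test of correlation between the curves near the change and the rest of the record, and a result of \citet{hlps} shows that it takes $(1+N/n)/(s\tau^2)\asymp\cE N/s^2$ curves. At $s\asymp\sqrt N$, the change can thus be dated optimally although its size cannot be estimated.

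\textbf{Phase transition.} The smallest detectable jump is
\[
T^{-1/2}+(nT)^{-\frac r{2r+d}}+(sT)^{-\frac r{2r+d}}+(nsT)^{-\frac r{2r+2d}} .
\]
This is symmetric in $n$ and $s$, so for detection a bit of memory and a point per curve play the same role. With unlimited memory, denser sampling stops helping at $n\asymp T^{d/(2r)}$. With polylogarithmic memory it stops at $n\asymp T^{d/(2r+d)}$. For $r=2$ and $d=1$, the familiar boundary $T^{1/4}$ becomes $T^{1/5}$.

\textbf{Comparison with FSBS.} The localisation bound of \citet{mwzy} is $\kappa^{-2}\{1+(nT)^{d/(2r+d)}/n\}$. For fixed $\kappa$ and $n$ this grows like $T^{d/(2r+d)}$, while the error and the memory of FSP are polylogarithmic.

Their Theorem~1 is stated for jumps down to $T^{-1/2}+(nT)^{-r/(2r+d)}$, but its proof treats the jump sizes as constants. Some such restriction is needed. Let the jump be one bump of height $\kappa$ and width of order $\kappa^{1/r}$, and let $h$ be the FSBS bandwidth. Except with probability $O\{(\kappa^{1/r}+h)^d\log T\}$, the kernel at every evaluation point misses the bump, and the output does not depend on when the change occurs. This probability vanishes when $\kappa$ decays polynomially in $T$. By Theorem~\ref{thm:lower}{\bf a}, no other algorithm with polylogarithmic memory and boundedly many passes covers the stated range either.

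\section{Conclusion}

We have determined, up to logarithmic factors, how memory limits the detection and localisation of functional change-points at every sampling frequency. Optimal detection and optimal one-pass localisation need about $N$ bits, whereas optimal two-pass localisation needs about $\sqrt N$.

We have not shown that the factor $K+1$ in Theorem~\ref{thm:upper}, or the dependence on a growing $p$ in Theorem~\ref{thm:lower}, is sharp. Polynomially decaying dependence is not covered by the upper bounds. The constants in FSP were chosen for ease of proof, and we report no numerical experiments.

\appendix
\section*{Appendices}

\section{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:adapt}}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For use in Corollary~\ref{cor:adapt} we allow some jumps to be smaller than $\kappa$, and call $\eta_k$ \emph{large} if $\kappa_k\geq\kappa$. From \eqref{eq:par} we have $1/2\le J/(mM)\le1+J/m^2$. Hence
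\begin{equation}\label{eq:sizes}
\frac v\ell\le\frac{2\gamma^2}{H^5},\qquad
T_0\le C\lambda^2\cE\Big(1+\frac N{m^2}\Big),\qquad
T_1\le C\lambda^2\cE\Big(1+\frac Nm\Big).
\end{equation}
Assumption~\ref{as:snr} gives $T_1\le\Delta/20$ and $J\le nT$.

By Lemma~\ref{lem:reduce}, at a cost of $(nT)^{-3}$ in probability, we may assume that the curves used by FSP are independent. The streams are then independent. By Hoeffding's inequality, each of the following fails with probability at most $e^{-G/800}$:
\begin{itemize}
\item an event of probability at most $1/20$ in each stream occurs in at most $G/10$ streams;
\item an event of probability at least $1/8$ in each stream occurs in more than $G/10$ streams.
\end{itemize}
We apply these statements to a deterministic list of at most $C(nT)^3$ events. For large $C_4$ they all hold, except with probability $(nT)^{-3}$, and we assume that they do.

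\medskip\noindent{\bf Step 1.} (Alarms) Let $a_k$ be the long block containing time $\eta_k+1$. Let $e$ be the centred version of $\bar Z_a-\bar Z_{a-2}$. Each $e(j)$ has variance at most $v/(HM\ell)$, so Lemma~\ref{lem:sketch}{\bf a} gives
\[
\E\{(A^\top Ae)(j)\}^2\le\frac v{HM\ell}\Big(1+\frac J{m'}\Big)\le\frac{2vJ}{HmM\ell}\le\frac{2\gamma^2}{H^6}.
\]
Thus $|(A^\top Ae)(j)|\geq\gamma/4$ with probability at most $32/H^6$. It follows that $a$ is not flagged when $\E\bar Z_a=\E\bar Z_{a-2}$. Only blocks $a_k$, $a_k+1$ and $a_k+2$ can therefore be flagged, and each change-point causes at most one alarm.

Suppose $\eta_k$ is large and $a=a_k+1$. By Lemma~\ref{lem:cell}, $\theta=\E(\bar Z_a-\bar Z_{a-2})$ has a coordinate with $|\theta(j)|\geq\gamma$. By Lemma~\ref{lem:sketch}{\bf b}, the statistic in line (1) exceeds $\gamma/4$ at this $j$ with probability at least $3/16-32/H^6\geq1/8$. So $a_k+1$ is flagged, and $\eta_k$ causes exactly one alarm, at $a_k$ or $a_k+1$.

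For every alarm, both $\tilde\eta$ and $\hat\eta$ lie within $3T_1$ of the change-point that caused it. This proves the claims about $\hat K$ and $\tilde\eta_k$.

\medskip\noindent{\bf Step 2.} (Votes) Fix a large $\eta_k$, with jump $\theta$ in $\E Z_t$, and fix $a\in\{a_k,a_k+1\}$. We analyse what FSP would do after an alarm at $a$, without conditioning on that alarm. Long blocks $a-3$ and $a-2$ lie in the segment before the change. Long blocks $a+1$ and $a+2$ lie in the segment after it.

Let $B$ be a short block in long block $a-1$ or $a$ that lies wholly on one side of the change. Then $D=e$ if $B$ is before the change and $D=\theta+e$ if it is after, where now $e=D-\E D$. The blocks that define $e$ are not used in Algorithm~\ref{alg:sp}, so Proposition~\ref{prop:sp} applies.

Suppose that at least half of the streams return a direction. By Proposition~\ref{prop:sp}{\bf a}, all but at most $G/10$ of them satisfy \eqref{eq:good}. For these, $\ip w{AD}\le\ip wz/4$ before the change and $\ip w{AD}\geq5\ip wz/8$ after it. The majority is therefore correct.

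Otherwise more than half of the streams return a profile. By Proposition~\ref{prop:sp}{\bf b}, for each $j$ at most $G/10$ profiles are wrong by more than $\gamma/8$ at $j$. Hence $|\theta^{\rm med}-\theta|_\infty\le\gamma/8$. Since $|\theta|_\infty\geq\gamma$, this gives $\sign\{\theta^{\rm med}(\hat\jmath)\}\theta(\hat\jmath)\geq3\gamma/4$. For each fixed $j$, \eqref{eq:sizes} gives $\PP\{|e(j)|\geq\gamma/4\}\le64/H^5$. So for every $j$, including $\hat\jmath$, at most $G/10$ streams have $|e(j)|\geq\gamma/4$. Again the majority is correct.

In both cases $\hat\eta_k$ is the right end of the short block containing $\eta_k+1$, or of the next one. Thus $|\hat\eta_k-\eta_k|\le2T_0$.

\medskip\noindent{\bf Step 3.} (Memory) Each matrix is generated by a random polynomial of degree less than $8m'$ over a binary field with $O(m'J)$ elements, which takes $O(m\lambda)$ bits. A stream holds the sketches of a bounded number of recent blocks, the vectors $w$ and $w'$, and one voting rule for each alarm. Vectors such as $A'^\top w'$ are evaluated one coordinate at a time. In all, $O\{(K+1)mG\}$ numbers are stored.

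Each of these is a known multiple of an integer of size at most $(nT)^C(1+\sum|\tilde y_{t,i}|)^2$. By Markov's inequality, $\sum|\tilde y_{t,i}|\le C(nT)^4$ except with probability $(nT)^{-3}$. Each number then takes $O(\lambda)$ bits. The three exceptional probabilities add up to at most $(nT)^{-2}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:adapt}]
We use the method of \citet{lepski}. Run FSP$(2^i\kappa,m)$ in parallel for the $O(\lambda)$ levels $i\geq0$ with $2^i\kappa\le2L$. Assumption~\ref{as:snr} holds at every level. By Step~1, level $0$ finds every change-point. At each level, every estimate lies within $3\Delta/20$ of its own change-point, with at most one estimate per change-point. Attaching each estimate to the nearest level-$0$ estimate therefore groups them correctly.

Surround each level-$i$ estimate with a closed interval whose radius is the two-pass bound of Theorem~\ref{thm:upper} at $2^i\kappa$, rounded up. For each $k$, take the largest $i$ such that levels $0,\dots,i$ all supply an interval and these intervals have a common point. Output an integer in their intersection.

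Let $i^*$ be the largest level with $2^{i^*}\kappa\le\kappa_k$. By Step~2, the intervals of levels $0,\dots,i^*$ all contain $\eta_k$. So $i\geq i^*$, and the output lies in the interval of level $i^*$. Since $2^{i^*}\kappa>\kappa_k/2$, the bound follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The symbols $J$, $v$ and $\ell$ are defined afresh here and keep their new meaning in Appendix~\ref{app:info}. Let $\psi$ be a smooth function supported in $(0,1)^d$, with $0\le\psi\le1$ and maximum $1$. Put $k=\lfloor c_0\kappa^{-1/r}\rfloor$ and $J=k^d\asymp N$. Let $\psi_1,\dots,\psi_J$ be the translates of $\psi(k\,\cdot)$ to the cubes of side $1/k$, and put $f_\beta=\sum_j\beta(j)\psi_j$ for $\beta\in\R^J$.

Then $\|f_\beta\|_\infty=|\beta|_\infty$, and the derivatives of $f_\beta$ of order $i$ are $O(|\beta|_\infty k^i)$. For small $c_0$ and $\kappa_0$, the function $f_\beta$ therefore satisfies Assumption~\ref{as:model}{\bf b} whenever $|\beta|_\infty\le3\kappa$. Decreasing $\kappa_0$ makes $J$ as large as we wish. Write
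\[
\Lambda=\log J,\qquad v=1+J/n,\qquad \sigma_\ell^2=\frac v{12\Lambda\ell},\qquad S=3ps .
\]
The grids are uniform and the $\delta_{t,i}$ are independent standard normal. From Step~2 on, with independent standard normal $\zeta_{t,j}$,
\begin{equation}\label{eq:noise}
\xi_t=0\ \text{ if }n\le J,\qquad \xi_t=\Lambda^{-1/2}\sum_j\zeta_{t,j}\psi_j\ \text{ if }n>J.
\end{equation}

We use two laws for a pair $(\alpha,\alpha')\in\R^J\times\R^J$. Under the \emph{flat} law, $\alpha=\alpha'$ is uniform on $[0,2\kappa]^J$. Under the \emph{peaked} law, we draw a flat pair and reset $(\alpha(j),\alpha'(j))=(0,2\kappa)$ at one uniformly chosen $j$. The vectors $\Gamma,\Gamma',\Gamma''$ are independent $\mathcal N(0,I_J)$.

An \emph{$S$-bit protocol} is an exchange of messages of total length at most $S$ between two players with private randomness. Suppose one player generates the curves in a time interval and the other generates the rest. By handing over the state, they can run the algorithm as an $S$-bit protocol whose transcript includes the final state. We fix the algorithm's seed. The bounds below do not depend on it, so they survive averaging over it. Distances between laws are in total variation, and $c_1$ is a sufficiently small constant.

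\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For {\bf a} it suffices to find priors on $\mathcal P_0$ and $\mathcal P_1$ under which the laws of the output are within $1/2$. For {\bf b} and {\bf c}, let $1\le\ell\le T/4$ be an integer and put $\eta^-=\lfloor T/2\rfloor$ and $\eta^+=\eta^-+\ell$. The \emph{window} is $(\eta^-,\eta^+]$. Call $\ell$ \emph{hard} if there are two priors on $\mathcal P_1$, with change-points $\eta^-$ and $\eta^+$, under which the laws of the output are within $1/2$. If $\ell$ is hard, then $\sup_{\mathcal P_1}P(|\hat\eta-\eta|\geq\ell/2)\geq1/4$.

\medskip\noindent{\bf Step 1.} (Unlimited memory) Let $\ell_0=\lfloor v/(8\kappa^2)\rfloor$, so that $\ell_0\asymp\cE$ and $\ell_0\geq v$. Take $\xi_t=\zeta_{t,1}\psi_1$, and compare one curve of mean $0$ with one of mean $\kappa\psi_1$. The Kullback--Leibler divergence is at most $\kappa^2/2$, because the curve is a randomised function of its total amplitude. It is also at most $n\kappa^2/(2J)$, as we see by revealing $\zeta_{t,1}$. So it is at most $\kappa^2/v$.

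By Pinsker's inequality, changing the mean of at most $\ell_0$ curves moves the law of the data by at most $1/4$. This proves {\bf a} when $T\le\ell_0$, and shows that every $\ell\le\min\{\ell_0,T/4\}$ is hard.

\medskip\noindent{\bf Step 2.} (Proof of {\bf a}) It remains to treat $\ell_0<T\le c_1vJ/(\kappa^2S\Lambda)$. Let the mean be $f_\alpha$ up to time $\eta^-$ and $f_{\alpha'}$ afterwards. The flat and peaked laws give priors on $\mathcal P_0$ and $\mathcal P_1$. By Lemma~\ref{lem:sim}, two players can generate the two parts of the data from $\alpha+\sigma_T\Gamma$ and $\alpha'+\sigma_T\Gamma'$, each with error $J^{-3}$. By Lemma~\ref{lem:peak}, the laws of the output are within
\[
4J^{-3}+6\kappa\sigma_T^{-1}\sqrt{S/J}\le4J^{-3}+6\sqrt{12c_1}\le1/2 .
\]

\medskip\noindent{\bf Step 3.} (Proof of {\bf b}) By Step~1, it suffices to show that $\ell\le T/4$ is hard when
\begin{equation}\label{eq:range}
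\ell_0<\ell\le\frac{c_1vJ}{\kappa^2S^2\Lambda}.
\end{equation}
This forces $S^2\le J$. Put $\tau=120\kappa\sqrt{S/J}$. Let the means before and after the change be $f_\beta$ and $f_{\beta'}$, where
\[
\beta=\alpha+\tau\Gamma,\qquad\beta'=\alpha'+\tau\Gamma'.
\]
Write $P^\pm_{\rm peak}$ and $P^\pm_{\rm flat}$ for the laws of the output when the change is at $\eta^\pm$ and $(\alpha,\alpha')$ is peaked or flat. We pass from $P^-_{\rm peak}$ to $P^+_{\rm peak}$ through the two flat laws.

\emph{Removing the peak.} Fix either position of the change. Give $\beta$ to one player and $\beta'$ to the other, and let each generate the curves on their own side of the change. Lemma~\ref{lem:peak} with $\sigma=\tau$ shows that $P^\pm_{\rm peak}$ and $P^\pm_{\rm flat}$ are within $1/20$.

\emph{Moving the change.} Under the flat law, condition on $\alpha=\alpha'$. The outer player holds $(\Gamma,\Gamma')$ and generates all curves outside the window. The inner player holds a vector $Y$, and generates the window from $\alpha+(\tau^2+\sigma_\ell^2)^{1/2}Y$ by Lemma~\ref{lem:sim}. Up to an error $J^{-3}$, this one protocol produces $P^+_{\rm flat}$ or $P^-_{\rm flat}$ according as
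\[
Y=\frac{\tau\Gamma+\sigma_\ell\Gamma''}{(\tau^2+\sigma_\ell^2)^{1/2}}
\qquad\text{or}\qquad
Y=\frac{\tau\Gamma'+\sigma_\ell\Gamma''}{(\tau^2+\sigma_\ell^2)^{1/2}} .
\]
In each case $Y$ is standard normal and has coordinatewise correlation $\rho\le\tau/\sigma_\ell$ with one of $\Gamma,\Gamma'$. The other vector is private randomness of the outer player. By Lemma~\ref{lem:hlps} and Pinsker's inequality, both transcript laws are within $(\rho^2S/2)^{1/2}$ of the law obtained with $Y=\Gamma''$. By \eqref{eq:range},
\[
\rho^2S\le\frac{\tau^2S}{\sigma_\ell^2}=12\cdot120^2\,\frac{\kappa^2S^2\Lambda\ell}{vJ}\le12\cdot120^2c_1 .
\]
Hence $P^-_{\rm flat}$ and $P^+_{\rm flat}$ are within $1/10$, and $P^-_{\rm peak}$ and $P^+_{\rm peak}$ are within $1/5$.

\emph{Returning to $\mathcal P_1$.} Since $\tau\le120\kappa J^{-1/4}$, the event $\tau\max\{|\Gamma|_\infty,|\Gamma'|_\infty\}\le\kappa/2$ has probability at least $19/20$. On this event, under the peaked law, $|\beta|_\infty,|\beta'|_\infty\le3\kappa$ and $|\beta'-\beta|_\infty\geq\kappa$. Conditioning on it gives two priors on $\mathcal P_1$ whose output laws are within $3/10$. So $\ell$ is hard.

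\medskip\noindent{\bf Step 4.} (Proof of {\bf c}) We adapt the hide-and-seek argument of \citet{shamir}. It suffices to show that $\ell\le T/4$ is hard when $\ell_0<\ell\le c_1vJ/(\kappa^2s\Lambda^2)$. Let the mean change from $0$ to $\kappa\psi_j$, with $j$ uniform. Given $j$, the curves outside the window have the same law for both positions of the change. As there is one pass, it is enough to compare the laws of the state at time $\eta^+$, on average over $j$.

Put $\ell'=\lfloor v/(192\kappa^2\Lambda^2)\rfloor$. For small $\kappa_0$ we have $v\le\ell'\le\ell$, and $\mu=\kappa/\sigma_{\ell'}\le1/(4\sqrt\Lambda)$. Cut the window into $q\le2\ell/\ell'\le Cc_1J/s\le J$ pieces of length at most $\ell'$. By Lemma~\ref{lem:sim}, each piece can be generated from a vector $Y$ with law $\mathcal N(0,I_J)$ if $\eta=\eta^+$, and $\mathcal N(\mu\mathbf 1_j,I_J)$ if $\eta=\eta^-$. Condition each such vector on $|Y|_\infty\le4\sqrt\Lambda$, and call the resulting laws $P_0$ and $P_j$. These replacements cost at most $q(J^{-3}+2Je^{-9\Lambda/2})\le3J^{-2}$ under each hypothesis.

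The likelihood ratios $\Upsilon_j=dP_j/dP_0=e^{\mu Y(j)}/\E_0e^{\mu Y(j)}$ lie in $[e^{-2},e^2]$. Under $P_0$ they are independent with mean one. Fix the state entering a piece, and let $\Pi$ be the state leaving it. Since $-\log x\le1-x+C(x-1)^2$ for $x\geq e^{-2}$,
\[
\sum_{j=1}^J{\rm KL}(P_0^\Pi\,\|\,P_j^\Pi)=\sum_{j=1}^J\E_0\{-\log\E_0(\Upsilon_j\mid\Pi)\}\le C\sum_{j=1}^J\E_0\{\E_0(\Upsilon_j-1\mid\Pi)\}^2\le Cs .
\]
The last step uses Hoeffding's lemma and Lemma~\ref{lem:subg}. Under $P_0$ the law of the entering state does not depend on $j$. The chain rule therefore bounds the divergence at time $\eta^+$, averaged over $j$, by $Cqs/J\le Cc_1$. Pinsker's inequality completes the proof.
\end{proof}

\section{Deviation bounds related to the perceptron}

We work in one stream, with independent curves as in Lemma~\ref{lem:reduce}. Let $\hat\theta$ and $e_1,\dots,e_{HM}$ be as in line (3) of Algorithm~\ref{alg:fsp}, for a fixed $a$ such that long block $a+2$ lies in one segment. The $e_h$ are then i.i.d.\ and centred. Put $\theta=\E\hat\theta$. Let $e$ be the centred difference of the means of two distinct short blocks outside long blocks $a-3$, $a+1$ and $a+2$. In this section $C$ is absolute and does not depend on $H$.

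\begin{proposition}\label{prop:sp}
Each of the following events has probability at most $C/H$.

\noindent{\bf a.} Algorithm~\ref{alg:sp} returns a direction $w$ that does not satisfy
\begin{equation}\label{eq:good}
\ip wz>0,\qquad|\ip w{A\theta-z}|\le\ip wz/8,\qquad|\ip w{Ae}|\le\ip wz/4 .
\end{equation}

\noindent{\bf b.} For a fixed $j$, Algorithm~\ref{alg:sp} returns a profile with $|\check\theta(j)-\theta(j)|>\gamma/8$.
\end{proposition}

\begin{proof}
{\bf Step 1.} (Norms) By Lemmas~\ref{lem:reduce} and~\ref{lem:sketch} and by \eqref{eq:par},
\[
\E|A\theta-z|^2\le\frac{R^2}{H^4M},\qquad
\E|Ae_h|^2,\ \E|Ae|^2\le\frac{2R^2}{H^3},\qquad
\E\|A\|^2\le\frac{CJ}m .
\]
By Markov's inequality, the event
\[
\Omega=\Big\{|A\theta-z|\le\frac R{H\sqrt M},\quad\sum_{h=1}^{HM}|Ae_h|^2\le MR^2,\quad\|A\|^2\le\frac{HJ}m\Big\}
\]
has probability at least $1-C/H$. If $|z|>R$, then $w=z$ and $\ip wz>R|w|$. In this case \eqref{eq:good} holds on $\Omega\cap\{|Ae|\le R/4\}$, and $|Ae|>R/4$ has probability at most $32/H^3$.

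From now on all events are intersected with $\{|z|\le R\}$. At an update,
\[
\ip w{AX}=\ip wz-8|\ip w{Ae_h}|\le R^2,\qquad|AX|^2\le2R^2+128|Ae_h|^2 .
\]
So $|w|^2$ grows by at most $4R^2+128|Ae_h|^2$. There are at most $M$ updates, and therefore
\begin{equation}\label{eq:w}
|w|^2\le132MR^2\qquad\text{on }\Omega .
\end{equation}

\medskip\noindent{\bf Step 2.} (Directions) Imagine running the loop over all $h\le HM$, stopping only at the $M$th update. This run does not depend on $I$, so step $I$ is an update with probability at most $1/H$. When a direction is returned, it is the iterate just before step $I$. Moreover, $e_I$ has the law of $e_1$ and is independent of $(A,\hat\theta,I,e_1,\dots,e_{I-1})$. Let $\mathcal F$ be generated by $A,\hat\theta,I,e_1,\dots,e_{HM}$. For any copy $e'$ of $e_1$ independent of $\mathcal F$, we obtain
\begin{equation}\label{eq:otb}
\PP\big\{\text{a direction is returned and }\ip wz\le R^2+8|\ip w{Ae'}|\big\}\le1/H .
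\end{equation}

The law of $e$ may differ from that of $e_1$, because the sampling noise depends on the mean function. Split $e=e^\Xi+e^W$ and $e_1=e_1^\Xi+e_1^W$ as in Lemma~\ref{lem:reduce}. The parts $e^\Xi$ and $e^\Xi_1$ have the same law. On an enlarged space we can thus choose $\tilde e^W$ such that $(e^\Xi,\tilde e^W)$ has the law of $(e_1^\Xi,e_1^W)$ and $(e^\Xi,e^W,\tilde e^W)$ is independent of $\mathcal F$. Take $e'=e^\Xi+\tilde e^W$.

Both $e^W$ and $\tilde e^W$ are centred with covariance at most $(2v/\ell)I_J$. On $\Omega$, by \eqref{eq:w} and $M\le m$,
\[
\E\{\ip w{A(e-e')}^2\mid\mathcal F\}\le\frac{8v}\ell\|A\|^2|w|^2\le\frac{CHvJ}\ell R^2=\frac{CR^4}{H^2}.
\]
Combine this with \eqref{eq:otb} and Chebyshev's inequality. Outside an event of probability $C/H$, a returned direction satisfies
\[
\ip wz>R^2+8|\ip w{Ae'}|,\qquad|\ip w{A(e-e')}|\le R^2/8,\qquad|\ip w{A\theta-z}|\le12R^2/H .
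\]
For $H\geq96$ these imply \eqref{eq:good}, which proves {\bf a}.

\medskip\noindent{\bf Step 3.} (Profiles) When a profile is returned, let $\bar X$ be the mean of the $M$ update vectors. Then $A\bar X=w/M$ and $\check\theta=A'^\top A'\bar X$. The vector $\bar X$ lies in the span of $\hat\theta,e_1,\dots,e_{HM-1}$. This span is independent of $A$ and has dimension at most $HM\le m'/H^2$. By Lemma~\ref{lem:sketch}{\bf c} and \eqref{eq:w}, outside an event of probability $C/H$,
\[
|\bar X|^2\le2|A\bar X|^2\le264R^2/M .
\]
The matrix $A'$ is independent of $\mathcal F$. Given $\mathcal F$, Lemma~\ref{lem:sketch}{\bf a} shows that $\check\theta(j)$ has mean $\bar X(j)$ and, when the last display holds, variance at most
\[
\frac{264R^2}{Mm'}=\frac{264vJ}{\ell mM}\le\frac{264\gamma^2}{H^5}.
\]
Finally, whichever steps and signs were chosen,
\[
|\bar X(j)-\theta(j)|\le|\hat\theta(j)-\theta(j)|+\frac8M\sum_{h=1}^{HM}|e_h(j)| .
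\]
By \eqref{eq:sizes}, the right side has expectation at most $9H\sqrt{2v/\ell}\le18\gamma H^{-3/2}$. The inequalities of Chebyshev and Markov, each at level $\gamma/16$, give {\bf b}.
\end{proof}

\section{Additional Technical Results}

\subsection{Cells and sketches}

\begin{lemma}\label{lem:cell}
Let $\mu_t=\E Z_t$, so that $\mu_t(j)=J\int_{Q_j}f^*_tu$. If $\kappa_k\geq\kappa$, then $|\mu_{\eta_k+1}-\mu_{\eta_k}|_\infty\geq\gamma$.
\end{lemma}

\begin{proof}
Let $f=f^*_{\eta_k+1}-f^*_{\eta_k}\in\mathcal H^r(2L)$, and let $|f(x_0)|=\kappa_k$. Put $h=\{\kappa_k/(2L)\}^{1/r}\le1$. On a cube of side $h$ in $[0,1]^d$ that contains $x_0$, the Taylor polynomial of $f$ at $x_0$ is bounded by $(1+d^{r/2})\kappa_k$. By equivalence of norms on polynomials of bounded degree, its derivatives of order $i$ at $x_0$ are at most $C\kappa_kh^{-i}$. For $|x-x_0|\le ch$ and small $c$, it follows that $|f(x)-f(x_0)|\le C\kappa_k(c+c^r)\le\kappa_k/2$.

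For large $C_1$, the cell $Q_j$ containing $x_0$ has diameter at most $ch$. On this cell $f$ has constant sign and $|f|\geq\kappa/2$. Hence $J|\int_{Q_j}fu|\geq\gamma$.
\end{proof}

\begin{lemma}\label{lem:reduce}
Except with probability $(nT)^{-3}$, the vectors $Z_b,Z_{2b},\dots$ coincide with vectors $\mu_t+\Xi_t+W_t$ that have the following properties. The pairs $(\Xi_t,W_t)$ are independent and centred, and are identically distributed within each segment. The law of $\Xi_t$ does not depend on $t$. Moreover,
\[
\Var\{\Xi_t(j)+W_t(j)\}\le v\ \text{ for all }j,\qquad\Cov(W_t)\preceq vI_J .
\]
\end{lemma}

\begin{proof}
For each multiple $t$ of $b$, form $\xi'_t$ and $\delta'_t$ by replacing all innovations of index at most $t-b$ with fresh independent copies. The pairs $(\xi'_t,\delta'_t)$ are i.i.d.\ and have the original marginal law. Let $y'_{t,i}$ be the corresponding responses.

The martingale $\E\{\xi_t(x)\mid\varepsilon_{t-i},\dots,\varepsilon_t\}$, $i\geq0$, converges to $\xi_t(x)$. By Jensen's inequality, its $i$th increment has second moment at most $C_0\varrho^i$. Its term with $i=b-1$ is the same for $\xi_t$ and $\xi'_t$. The same argument applies to $\delta_{t,i}$, so $\E|y_{t,i}-y'_{t,i}|\le C\varrho^{b/2}$. For uniform $U$ we have $\PP(\lfloor y+U\rfloor\neq\lfloor y'+U\rfloor)\le|y-y'|$. All rounded responses at these times therefore agree, except with probability $CnT\varrho^{b/2}\le(nT)^{-3}$.

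Now compute $Z_t$ from the $y'_{t,i}$. Rounding is unbiased, so $\E(Z_t\mid\xi'_t,\delta'_t)=\mu_t+\Xi_t$, where
\[
\Xi_t(j)=J\int_{Q_j}\Big(\xi'_t+\frac1n\sum_{i=1}^n\delta'_{t,i}\Big)u .
\]
Minkowski's inequality gives $\E\Xi_t(j)^2\le4C_0^3$. Let $W_t=Z_t-\mu_t-\Xi_t$. Given $(\xi'_t,\delta'_t)$, the $n$ summands of $Z_t$ are independent. Also $\E(\tilde y_{t,i}^2\mid x_{t,i})\le C$. For $\phi\in\R^J$, this gives
\[
\E\ip\phi{W_t}^2\le\frac{J^2}{n^2}\sum_{i=1}^n\sum_{j=1}^JC\phi(j)^2\,\PP(x_{t,i}\in Q_j)\le\frac{CJ}n|\phi|^2 .
\]
The claims follow for large $C_2$.
\end{proof}

The next facts are standard; see \citet{ams} and \citet{cw}.

\begin{lemma}\label{lem:sketch}
Fix $x\in\R^J$ and a coordinate $j$.

\noindent{\bf a.} We have $\E|Ax|^2=|x|^2$. The variable $(A^\top Ax)(j)$ has mean $x(j)$ and variance at most $|x|^2/m'$.

\noindent{\bf b.} We have $\PP\{|(A^\top Ax)(j)|\geq|x(j)|/2\}\geq3/16$.

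\noindent{\bf c.} For an absolute constant $C$, we have $\E\|A\|^2\le C(1+J/m')$. For a fixed subspace $V$ of dimension $k\le m'$, with probability at least $1-C\sqrt{k/m'}$, every $y\in V$ satisfies $|y|^2\le2|Ay|^2$.
\end{lemma}

\begin{proof}
The identity for $\E|Ax|^2$ follows from pairwise independence. Write
\[
F=(A^\top Ax)(j)=x(j)+\sum_{i=1}^{m'}\sum_{j'\neq j}A_{ij}A_{ij'}x(j').
\]
The products $m'A_{ij}A_{ij'}$ are four-wise independent signs. This gives {\bf a} and $\E F^4\le3(\E F^2)^2$. The Paley--Zygmund inequality then gives {\bf b}.

For {\bf c} we use Theorem~4.6.1 of \citet{vershynin}. Let $Y$ be an $n_0\times k$ matrix with independent, centred, isotropic rows of bounded sub-Gaussian norm, and put $\Sigma=Y^\top Y/n_0-I_k$. With probability at least $1-2e^{-t^2}$, the theorem gives $\|\Sigma\|\le C\max\{\omega,\omega^2\}$, where $\omega=(\sqrt k+t)/\sqrt{n_0}$. Integrating this tail bound,
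\[
\E\|\Sigma\|\le(\E\operatorname{tr}\Sigma^{2k})^{1/(2k)}\le(k\,\E\|\Sigma\|^{2k})^{1/(2k)}\le C\big(\sqrt{k/n_0}+k/n_0\big).
\]
Take $Y=\sqrt{m'}A^\top$, or $Y=\sqrt{m'}AO$ where the columns of $O$ are an orthonormal basis of $V$. In both cases $\operatorname{tr}\Sigma^{2k}$ is a polynomial of degree at most $4m'$ in the entries of $A$. Its expectation is thus the same as under full independence, and the bound on $\E\|\Sigma\|$ holds for our $A$. The first choice bounds $\E\|A\|^2$. The second, with Markov's inequality, gives the claim about $V$.
\end{proof}

\subsection{Information bounds}\label{app:info}

We use the notation of Appendix~\ref{app:lower}.

\begin{lemma}\label{lem:sim}
Let the noise be given by \eqref{eq:noise}, and let $\ell\geq v$ be an integer. There is a randomised map, not depending on $\beta\in\R^J$, that turns $\beta+\sigma_\ell\Gamma$ into a sample whose law is within $J^{-3}$ of that of $\ell$ curves with mean $f_\beta$. Fewer curves are obtained by discarding some.
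\end{lemma}

\begin{proof}
If $n>J$, the curves are randomised functions of the vectors $\beta+\Lambda^{-1/2}\zeta_t$. The mean of these vectors is sufficient for $\beta$, and its coordinates have variance $1/(\Lambda\ell)\geq\sigma_\ell^2$. Add independent noise to reach this variance, and sample conditionally on the sufficient statistic.

If $n\le J$, first draw the grids, and let $n_j$ be the number of points in cube $j$. Given the grids, the least squares estimates of those $\beta(j)$ that enter the likelihood are sufficient. They are independent and normal, with variances at least $1/n_j$. Each $n_j$ is binomial with mean $n\ell/J\geq1$, so Chernoff's bound gives $\PP(n_j\geq6\Lambda n\ell/J)\le2^{-6\Lambda}\le J^{-4}$. Except with probability $J^{-3}$, all the variances are therefore at least $J/(6\Lambda n\ell)\geq\sigma_\ell^2$, and we proceed as before.
\end{proof}

\begin{lemma}\label{lem:subg}
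Suppose $\E e^{\ip\phi X}\le e^{\nu|\phi|^2/2}$ for all $\phi$, and $\Pi$ takes at most $2^S$ values. Then $\E|\E(X\mid\Pi)|^2\le2\nu S$.
\end{lemma}

\begin{proof}
Let $x_\pi=\E(X\mid\Pi=\pi)$. Jensen's inequality gives $e^{\ip\phi{x_\pi}}\le e^{\nu|\phi|^2/2}/\PP(\Pi=\pi)$. Taking $\phi=x_\pi/\nu$ gives $|x_\pi|^2\le-2\nu\log\PP(\Pi=\pi)$. Now average over $\pi$.
\end{proof}

The next proof combines the Hellinger argument of \citet{bjks} with the Fisher information bound of \citet{bho}.

\begin{lemma}\label{lem:peak}
Two players receive $\alpha+\sigma\Gamma$ and $\alpha'+\sigma\Gamma'$. For any $S$-bit protocol, the laws of the transcript $\Pi$ under the flat and peaked laws of $(\alpha,\alpha')$ are within $6\kappa\sigma^{-1}\sqrt{S/J}$.
\end{lemma}

\begin{proof}
Given $(\alpha,\alpha')$ the two inputs are independent, so $\PP(\Pi=\pi)=F_\pi(\alpha)F'_\pi(\alpha')$. Each factor is a Gaussian smoothing of a $[0,1]$-valued function. After discarding impossible transcripts, the factors are smooth and positive. Let $\Phi(\alpha,\alpha')$ be the unit vector with entries $\PP(\Pi=\pi)^{1/2}$. The distance between two transcript laws is at most the Euclidean distance between their vectors.

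Along the diagonal $\alpha=\alpha'$, the score of $\Pi$ is $\sigma^{-1}\E(\Gamma+\Gamma'\mid\Pi)$. By Lemma~\ref{lem:subg} with $\nu=2$, for every $\alpha$,
\begin{equation}\label{eq:fisher}
\sum_{j=1}^J\Big|\frac{\partial}{\partial\alpha(j)}\{\Phi(\alpha,\alpha)\}\Big|^2=\frac1{4\sigma^2}\E|\E(\Gamma+\Gamma'\mid\Pi)|^2\le\frac S{\sigma^2}.
\end{equation}
Fix $j$ and the common values of the other coordinates. Write $\Phi_{x,y}$ for the vector at $(\alpha(j),\alpha'(j))=(x,y)$, and regard $F_\pi,F'_\pi$ as functions of $x,y$. Put $h=2\kappa$, and let $\mathcal L$ be the length of the path $\{\Phi_{x,x}:0\le x\le h\}$. Averaging over $j$ and the other coordinates, \eqref{eq:fisher} and the Cauchy--Schwarz inequality give $\E\mathcal L^2\le h^2S/(\sigma^2J)$.

By the inequality of arithmetic and geometric means,
\[
\ip{\Phi_{0,0}}{\Phi_{0,h}}+\ip{\Phi_{h,0}}{\Phi_{h,h}}
=\sum_\pi\{F_\pi(0)+F_\pi(h)\}\sqrt{F'_\pi(0)F'_\pi(h)}\geq2\ip{\Phi_{0,0}}{\Phi_{h,h}} .
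\]
As these are unit vectors, $|\Phi_{0,0}-\Phi_{0,h}|^2\le2|\Phi_{0,0}-\Phi_{h,h}|^2\le2\mathcal L^2$. Hence $|\Phi_{0,h}-\Phi_{x,x}|\le3\mathcal L$ for every $x\in[0,h]$. Averaging over $x$, $j$ and the other coordinates proves the lemma.
\end{proof}

\begin{lemma}[\citealp{hlps}]\label{lem:hlps}
Let the pairs $(X(j),Y(j))$, $j\le J$, be i.i.d.\ bivariate normal with zero means, unit variances and correlation $\rho$. Let $P^\rho$ be the law of the transcript of an $S$-bit protocol in which one player holds $X$ and the other holds $Y$. Then ${\rm KL}(P^\rho\,\|\,P^0)\le\rho^2S$.
\end{lemma}

\begin{proof}
Theorems~4 and~5 of \citet{hlps}, combined in their display (10), bound the divergence by $\rho^2$ times the mutual information between the transcript and $(X,Y)$. They allow private randomness and any number of rounds. The mutual information is at most $S$.
\end{proof}

\end{document}
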